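# Active Learning on Adaptive Streams in Almost Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an active learning algorithm for cost-sensitive classification with linear costs that needs little more memory than its own weight vectors. It remains correct when the examples are chosen by an adversary who knows the target and sees every cost, query and prediction. With $K$ labels, $d$ features and margin $\tau$, for any fixed $\varepsilon>0$, it stores $\tilde O(Kd\,(d/\tau)^\varepsilon)$ numbers and makes $K\cdot\mathrm{poly}(d,1/\tau,\log n)$ queries on $n$ examples. Whenever it does not query, it predicts the optimal label, in time nearly linear in the number of nonzero features. Earlier algorithms with such a query bound keep a $d\times d$ matrix or all queried examples. The proof shows that an adversary can learn the relevant part of a hidden sketch only by exposing the learner's own error. For i.i.d. examples we obtain the optimal $\tilde O(Kd/\tau^2)$ queries with $\tilde O(Kd)$ memory.

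## 1 Introduction

An active learner saves labels by recognizing the examples on which it is already right. In existing algorithms, this recognition costs far more than prediction. Stochastic gradient descent (SGD) learns a linear predictor with $d$ numbers, while confidence intervals for that predictor take $d^2$. Is the extra cost necessary?

The question is especially visible in the work of Krishnamurthy, Agarwal, Huang, Daumé and Langford (2019) on cost-sensitive multiclass classification (CSMC). Their algorithm, COAL, computes a range of plausible costs for every label and queries the labels that are both uncertain and competitive. The version they analyze stores its data, solves $O(Kn^5)$ regression problems, and assumes i.i.d. examples. The version they run is a one-pass heuristic without a guarantee.

Two obstacles separate these versions. The first is scale: on their text data, $Kd$ is about $5\cdot10^6$ and $Kd^2$ is about $2\cdot10^{11}$. The second is feedback: in their application to learning to search, the learner's own predictions generate its future examples. Random sketches are the usual answer to scale, but feedback is known to break them (Hardt and Woodruff, 2013).

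We show that both obstacles can be overcome at once. Our algorithm, Hidden Committee Active Learning (HCAL), keeps COAL's use of cost ranges and computes them in a new way. For weight vectors of norm at most one and margin $\tau$, we prove the following.

1. **Against a fully adaptive adversary,** $\tilde O(Kd(d/\tau)^\varepsilon)$ memory suffices for $K\cdot\mathrm{poly}(d,1/\tau,\log n)$ queries and no mistakes on unqueried examples. With $\tilde O(Kd)$ memory, the query bound is quasi-polynomial in the same parameters (Corollary 5). This is our main result.
2. If the adversary sees queries and predictions but not the realized costs, both resources are nearly linear in $d$. The memory is $\tilde O(Kd+d/\tau^2)$, and $\tilde O(d/\tau^4)$ examples are queried (Theorem 6).
3. On i.i.d. examples, $\tilde O(Kd)$ memory and input-sparsity time suffice for COAL's generalization bound with $\tilde O(Kd/\tau^2)$ queries (Theorems 3 and 7). This query bound is optimal and involves no disagreement coefficient.

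The main result rests on three ideas. First, a committee of random vectors can stand in for the unknown error of the predictor. Only the committee's component along that error must stay secret, and the information leaked about this component is proportional to the squared error on queried examples.

Second, although the learner cannot observe this squared error, another committee can bound it and order the first one replaced. The second committee works at a coarser scale, so it lasts longer. A short hierarchy of committees covers all scales.

Third, replacing committees causes many redundant queries, whose noise an adversary could steer into a gradient learner. We therefore change the predictor only after a statistically significant measurement, designed so that its noise does not grow with the number of queries.

## 2 Related Work

Selective sampling with linear models has a well-developed theory, including noisy labels, adaptive adversaries and multiclass costs (Cesa-Bianchi et al., 2009; Dekel et al., 2012; Agarwal, 2013). So does the closely related "knows what it knows" regression problem (Strehl and Littman, 2007). These algorithms use second-order matrices. Algorithms for general regression classes search a version space defined by the stored queries (Zhu and Nowak, 2022; Sekhari et al., 2023).

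First-order selective samplers either assume a special distribution (Dasgupta et al., 2009) or do not guarantee exponential label savings (Cesa-Bianchi et al., 2006). Hopkins et al. (2021) study bounded-memory active learning with enriched queries, where memory is counted in stored examples. For regression and convex optimization, subquadratic memory is known to slow convergence (Sharan et al., 2019; Blanchard, 2024; Menart et al., 2026). Our results show that it need not prevent exponential label savings.

Committees in active learning go back to query by committee (Freund et al., 1997). Measuring uncertainty by how well a learner fits a random target is the idea behind randomized priors and random network distillation (Osband et al., 2018; Burda et al., 2019). Our elimination scheme follows Auer (2002). The i.i.d. algorithm uses repeated halving, as in Cohen et al. (2015), and the analysis of averaged SGD (Bach and Moulines, 2013; Jain et al., 2017).

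**Comparison with robust sketching.** A sketch whose output changes $Q$ times can be protected against adaptivity with $Q$ copies (Ben-Eliezer et al., 2020), or with about $\sqrt Q$ copies through differential privacy (Hassidim et al., 2020). Here $Q\ge d$, so these reductions cannot go below $d^{3/2}$ memory.

Our leakage bound is a form of the sparse vector technique with individual charging (Dwork et al., 2009; Kaplan et al., 2021; Cohen and Lyu, 2023). Cohen et al. (2025) use such charging for cardinality sketches, assuming that each key takes part in few queries. We have no such promise, and the purpose of our hierarchy is to enforce one for a direction that the learner does not know. We also borrow a moment argument from Dwork et al. (2015) and the subsampling of copies from Beimel et al. (2022).

## 3 Problem Setting and Notation

In round $t=1,\dots,n$, the learner receives $x_t\in\mathbb R^d$ with $\|x_t\|\le1$. It may query coordinates of a cost vector $c_t\in[0,1]^K$, and it predicts a label.

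The environment is *adaptive*. It generates examples and costs from its own random seed and from the learner's earlier queries, predictions and cost estimates. It has unlimited computation, but does not see the learner's random vectors or coins.

**Assumption (Realizability).** There are fixed vectors $w_1^\star,\dots,w_K^\star$ of norm at most $B$, with $B\ge1$ known, such that $c_t(y)$ has mean $\langle w_y^\star,x_t\rangle$ given $x_t$, the past, and the learner's randomness.

The environment may know these vectors. Statistically, the assumption covers every class analyzed by Krishnamurthy et al. (2019), who require convexity and finite pseudo-dimension $d_0$. A convex class of affine dimension $m$ has nonempty interior on some $m$ points, and so pseudo-shatters them. The class therefore spans a space of dimension $d\le d_0+1$. John's theorem, applied to the supremum norm on this space, gives features with $B\le\sqrt d$. Computationally, we assume the features are given.

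Write $\mathrm{gap}(x,y)=\langle w^\star_y,x\rangle-\min_{y'}\langle w^\star_{y'},x\rangle$. Let $N_\zeta(x)$ be the number of labels with gap at most $\zeta$ if there are at least two, and zero otherwise. The *Massart condition* with margin $\tau\in(0,1]$ says that, on every example, all labels but one have gap at least $\tau$.

As for COAL, $L_1$ counts the examples with a query and $L_2$ counts all queried costs. We measure memory in real numbers and time in arithmetic operations. We write $\mathrm{nnz}(x)$ for the number of nonzero features. Throughout, $n\ge2$, $\delta\le1/2$, and $\tilde O$ hides powers of logarithms of the parameters.

## 4 Hidden Committee Active Learning

A *range estimator* of accuracy $\psi$ for label $y$ receives $x$ and returns either $\perp$ or a number that should be within $\psi$ of $\langle w_y^\star,x\rangle$. HCAL keeps one estimator for each label and each accuracy $\psi_r=2^{-r}$, $r\le R$.

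**Algorithm 1: HCAL, on example $x$**

1. Set $Y\gets[K]$.
2. For $r=1,\dots,R$, as long as $|Y|>1$:
   - Call estimator $(y,r)$ on $x$ for every $y\in Y$, obtaining $\hat c(y)$.
   - If any call returns $\perp$, leave the loop.
   - Set $Y\gets\{y\in Y:\hat c(y)\le\min_{y'\in Y}\hat c(y')+2\psi_r\}$.
3. Predict the first label in $Y$.

### 4.1 Efficient Computation of Cost Ranges

Fix a label with weight vector $w^\star$, an accuracy $\psi\le1$, and a depth $\ell\ge1$. For a sufficiently large absolute constant $C_0$, set

$$\lambda=\Big\lceil C_0\log\frac{ndB\ell}{\psi\delta}\Big\rceil,\qquad D=2d+3\lambda,\qquad \rho=\frac{\psi^2}{80B},\qquad \eta=\frac{\rho^2}{D\lambda},$$

$$\theta_0=\frac{\psi}{400B},\qquad \kappa=(\theta_0\sqrt\eta)^{-1/\ell},\qquad \theta_j=\kappa^j\theta_0,\qquad k=\lceil3400\lambda^{5/2}\kappa\rceil .$$

A committee acts only through a randomized test. For $a\in[0,\infty)^k$, $\mathrm{Test}(a,\theta)$ *fires* with the probability $p$ given by

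$$\frac p{1-p}=\Big(\frac{1+2s}{3-2s}\Big)^{2\lambda},\qquad s=\frac1k\sum_{i=1}^k\min\{1,a_i/\theta\}.\tag{1}$$

The log-odds are $6\lambda$-Lipschitz in $s$. Moreover, $p\le e^{-\lambda}$ if $s\le1/4$, and $1-p\le e^{-\lambda}$ if $s\ge3/4$.

The test need not read all of $a$. Start a walk at zero. Repeatedly draw a uniform $i$, and step up with probability $\frac14+\frac12\min\{1,a_i/\theta\}$ and down otherwise. By the gambler's ruin formula, the walk reaches $2\lambda$ before $-2\lambda$ with probability $p$. Its expected length is at most $4\lambda^2$.

The estimator keeps the following state.

- A predictor $w$, initially zero.
- For $0\le j<\ell$, a *committee* of vectors $z_{j,1},\dots,z_{j,k}$. For $j\ge1$, each member has an accumulator $a_{j,i}^2$, initially zero.
- For $i\le\lambda$, a *probe* $u_i$, a working copy $u_i'$ initially equal to $u_i$, and a statistic $T_i$, initially zero.

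Committee members and probes are drawn independently from $\mathcal N(0,I_d)$.

**Algorithm 2: Range estimator, on example $x$**

1. If $\mathrm{Test}\big((|\langle z_{0,i},x\rangle|)_i,\theta_0\big)$ does not fire, return $\langle w,x\rangle$.
2. Query the cost $c$. Add $\langle z_{j,i},x\rangle^2$ to every $a_{j,i}^2$, and add $\eta(\langle w,x\rangle-c)\langle u_i',x\rangle$ to every $T_i$. Then multiply every $z_{j,i}$ and $u_i'$ by $I-\eta xx^\top$.
3. Run $\mathrm{Test}((a_{j,i})_i,\theta_j)$ for $1\le j<\ell$. If any fires, let $j$ be the largest that does. Redraw committees $0,\dots,j-1$ and clear the accumulators of committees $1,\dots,j$.
4. If some $|T_i|>3\rho$, take the first such $i$ and put $v=u_i-u_i'$. Set $w\gets w-T_iv/\|v\|^2$, unless $v=0$. Then begin a new *epoch* by reinitializing everything except $w$.
5. Return $\perp$.

**Theorem 1.** *Against any adaptive environment, with probability at least $1-\delta$, every number returned by Algorithm 2 is within $\psi$ of $\langle w^\star,x\rangle$, and the number of queries is at most*

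$$\Big(1+\frac{2DB^2}{\rho^2}\Big)\Big(1+\frac{16D}{\eta\theta_0^2}\Big)^{\ell}=\Big(\frac{dB\lambda}{\psi}\Big)^{O(\ell)}.$$

*The memory is $O(\ell kd)=\tilde O\big(\ell d\,(dB/\psi)^{3/\ell}\big)$. A call takes expected time $O(\lambda^2\,\mathrm{nnz}(x))$, plus $O(\ell kd)$ if it queries.*

Inside HCAL, each estimator is run with failure probability $\delta/(KR)$, and $\lambda$ denotes the largest of their logarithmic parameters. For i.i.d. examples, we use different estimators, described in Appendix A. They are trained in one pass, and Algorithm 1 with the trained estimators defines a classifier $\hat h$.

## 5 Generalization Analysis

On an adaptive stream, we measure performance by the gaps of the predictions $\hat y_t$. For a sufficiently large absolute constant $C_1$, define

$$\Phi(\zeta)=K(dB\lambda/\zeta)^{C_1\ell},\qquad n_\zeta=|\{t:N_\zeta(x_t)>0\}|.$$

**Theorem 2.** *Against any adaptive environment, the following holds with probability at least $1-\delta$. Every round without a query has $\mathrm{gap}(x_t,\hat y_t)\le4\psi_R$. For all $\zeta\in[4\psi_R,1]$, at most $\Phi(\zeta)$ predictions have gap above $\zeta$, and*

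$$\sum_{t=1}^n\mathrm{gap}(x_t,\hat y_t)\le\zeta n_\zeta+\Phi(\zeta).$$

For i.i.d. pairs $(x_t,c_t)$, write $P_\zeta=\Pr[N_\zeta(x)>0]$.

**Theorem 3.** *The i.i.d. version of HCAL uses $\tilde O(Kd)$ memory and, after initialization, $\tilde O(K\,\mathrm{nnz}(x))$ time per example. With probability at least $1-\delta$, for all $\zeta\in(0,1]$,*

$$\mathbb E_x\,\mathrm{gap}(x,\hat h(x))\le\zeta P_\zeta+\tilde O\Big(\frac{KB^2d}{\zeta n}\Big).$$

This is COAL's generalization bound with $n/B^2$ in place of $n$. It yields the corresponding fast rates under Massart and Tsybakov noise, without knowledge of the noise parameters.

## 6 Label Complexity Analysis

**Theorem 4.** *On the event of Theorem 2, for all $\zeta\in[4\psi_R,1]$,*

$$L_1\le n_\zeta+\Phi(\zeta),\qquad L_2\le\sum_{t=1}^nN_\zeta(x_t)+\Phi(\zeta).$$

**Corollary 5.** *Assume the Massart condition and take $R=\lceil\log_2(8/\tau)\rceil$. Against any adaptive environment, with probability at least $1-\delta$, HCAL predicts the optimal label in every round without a query. Its resources are as follows.*

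| Depth $\ell$ | Memory | Queried costs |
|---|---|---|
| $\lceil3/\varepsilon\rceil$, for fixed $\varepsilon\in(0,1]$ | $\tilde O\big(Kd(dB/\tau)^\varepsilon\big)$ | $K(dB\lambda/\tau)^{O(1/\varepsilon)}$ |
| $\lceil\log(2dB/\tau)\rceil$ | $\tilde O(Kd)$ | $K\exp\big(O(\log^2(dB\lambda/\tau))\big)$ |

In the first row, the number of queries is polylogarithmic in $n$, while the exponent of $d$ in the memory is arbitrarily close to one.

The bounds improve when the environment cannot react to label noise. Call the costs *private* if two conditions hold:

- The example $x_t$ depends only on the environment's seed and on earlier query decisions and predicted labels.
- The vector $c_t$ is drawn with fresh randomness from a law that depends only on $t$ and $x_t$.

**Theorem 6.** *Assume private costs and the Massart condition with known $\tau$. There is an algorithm with memory $\tilde O(Kd+Bd/\tau^2)$ that, with probability at least $1-\delta$, predicts the optimal label in every round without a query and has*

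$$L_1=\tilde O(B^2d/\tau^4),\qquad L_2=KL_1.$$

These results apply to learning to search whenever the roll-out costs have linear means. The examples are then states reached by the learner's own policy, and Theorems 2 and 4 allow any dependence of this kind.

**Theorem 7.** *For the i.i.d. version of HCAL, with probability at least $1-\delta$, for all $\zeta\in(0,1]$,*

$$L_1\le\frac{2n}{B^2}P_\zeta+\tilde O\Big(\frac{Kd}{\zeta^2}\Big),\qquad L_2\le\frac{2n}{B^2}\,\mathbb E N_\zeta(x)+\tilde O\Big(\frac{Kd}{\zeta^2}\Big).$$

Under Massart noise, this gives $L_2=\tilde O(Kd/\tau^2)$ for every $B$. A large norm thus costs only unlabeled examples. COAL's bound is $\tilde O(K^2d/\tau^2)$ times a disagreement coefficient.

The rate is optimal by a standard testing argument. Take $x$ uniform on $(e_1+e_a)/\sqrt2$, $2\le a\le d$. Let the costs be independent Bernoulli variables, with mean $1/2$ for label 1 and $1/2+\tau$ for the others. Lowering the mean of one pair $(a,y)$, $y\ne1$, to $1/2-\tau$ preserves the margin, and preserves $B=1$ if $\tau\le1/10$. A learner with excess cost below $\tau/d$ must distinguish each such alternative from the original instance. A query to that pair carries KL divergence $O(\tau^2)$, and other queries carry none. The learner therefore needs $\Omega(Kd/\tau^2)$ expected queries on the original instance.

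## 7 Proofs

### 7.1 Supporting Results

For $\eta\le1$ and $\|x\|\le1$, expanding the square gives

$$\|(I-\eta xx^\top)z\|^2\le\|z\|^2-\eta\langle z,x\rangle^2.\tag{2}$$

Hence a vector that starts at $z$ and undergoes any sequence of these updates satisfies $\sum_t\langle z_t,x_t\rangle^2\le\|z\|^2/\eta$.

**A change of measure.** The first lemma says that tests which do not fire are free.

**Lemma 8.** *Let $P$ and $P'$ be laws of a path down a finite binary tree. At each internal node, they take branch 1 with probabilities $p,p'\in(0,1)$ whose log-odds differ by at most a number $\Delta$ depending on the node. Suppose that, on every path, the sum of $\Delta^2$ over the nodes where branch 1 is taken is at most $1/4$. Then $P(E)^2\le e\,P'(E)$ for every event $E$.*

*Proof.* The hypothesis implies $\Delta\le1/2$ at every node. If $o$ is the ratio of the odds of $p$ to those of $p'$, then $p-p'=p(1-p')(1-1/o)$. Therefore

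$$\frac{p^2}{p'}+\frac{(1-p)^2}{1-p'}-1=\frac{(p-p')^2}{p'(1-p')}\le\frac{p^2}{p'}(e^\Delta-1)^2\le\frac{p^2}{p'}\big(1-e^{-4\Delta^2}\big).$$

The last step uses $(e^\Delta-1)^2\le2\Delta^2\le1-e^{-4\Delta^2}$ on $[0,1/2]$. Rearranging,

$$\frac{p^2}{p'}e^{-4\Delta^2}+\frac{(1-p)^2}{1-p'}\le1 .$$

Let $\Lambda$ be the likelihood ratio of $P$ to $P'$ along the path. The last inequality says that $\Lambda^2\exp(-4\sum\Delta^2)$ is a $P'$-supermartingale, where the sum is over the nodes at which branch 1 was taken. Thus $\mathbb E_{P'}\Lambda^2\le e$, and Cauchy–Schwarz finishes the proof. ∎

**The committee game.** Let $g_1,\dots,g_k$ be independent standard Gaussians. An opponent, whose randomness is independent of $g$, plays at most $n$ rounds. In each round it presents vectors $\beta,r_1,\dots,r_k$ of a common dimension. It learns only whether $\mathrm{Test}\big((\|g_i\beta+r_i\|)_i,\theta\big)$ fires. The game stops once the sum of $\|\beta\|^2$ over the tests that fired exceeds $(200\kappa\theta)^2$.

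**Lemma 9.** *Let $\kappa\ge1$ and $k\ge3400\lambda^{5/2}\kappa$. With probability at least $1-(k+3n)e^{-\lambda}$, every test in the game with $\|\beta\|\ge200\theta$ fires.*

The lemma places no separate limit on how many tests fire. This is how it avoids the $\sqrt Q$ cost of general reductions.

*Proof.* Fix the opponent's randomness, so that its moves are functions of the earlier test outcomes. Call member $i$ *blind* at a test if $|g_i|\le\sqrt{2\lambda}$ and $\|g_i\beta+r_i\|<\theta$. Fix a round $t$ and a set $I\subseteq[k]$ of size $\lambda$. Let $E$ be the event that round $t$ occurs, that it has $\|\beta\|\ge200\theta$, and that all members of $I$ are blind in it.

Given $g$, let $P_g$ be the law of the outcomes. Let $P'_g$ be their law when the tests use $0$ in place of $g_i$ for $i\in I$. The event $E$ is always defined with the original $g$.

If some $|g_i|>\sqrt{2\lambda}$ with $i\in I$, then $E$ is empty. Otherwise, by (1), the log-odds of the two processes differ by at most

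$$\Delta=\frac{6\lambda^2}{k}\min\Big\{1,\frac{\sqrt{2\lambda}\,\|\beta\|}{\theta}\Big\}.$$

Use the first term of the minimum for the last test that fires, and the stopping rule for the earlier ones. On every path,

$$\sum_{\text{fired}}\Delta^2\le\frac{36\lambda^4}{k^2}\big(1+2\lambda(200\kappa)^2\big)\le\frac14 .$$

Lemma 8 and Jensen's inequality give $\Pr[E]^2\le e\,\mathbb E_gP'_g(E)$.

In the primed process, the outcomes are independent of $(g_i)_{i\in I}$. When $\|\beta\|\ge200\theta$, the condition $\|g_i\beta+r_i\|<\theta$ confines $g_i$ to an interval of length at most $1/100$. Such an interval has Gaussian measure at most $1/200$. Hence $\Pr[E]\le\sqrt e\,200^{-\lambda/2}$.

If more than $k/4$ members are blind, a uniformly random $I$ consists of blind members with probability at least $(1/4-\lambda/k)^\lambda\ge5^{-\lambda}$. So the probability that round $t$ has $\|\beta\|\ge200\theta$ and more than $k/4$ blind members is at most

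$$\sqrt e\,(5/\sqrt{200})^\lambda\le2e^{-\lambda}.$$

Finally, all $|g_i|\le\sqrt{2\lambda}$ except with probability $ke^{-\lambda}$. In that case, a test with at most $k/4$ blind members has $s\ge3/4$, and fails to fire with probability at most $e^{-\lambda}$. A union bound over rounds completes the proof. ∎

**Elimination.** The last supporting result concerns Algorithm 1.

**Lemma 10.** *Suppose all estimates returned on $x$ have their stated accuracy. At the start of level $r$, the set $Y$ contains every optimal label, and all its labels have gap at most $8\psi_r$. After level $R$ is completed, all its labels have gap at most $4\psi_R$.*

*Proof.* The claim is immediate for $r=1$. An optimal label $y^\star\in Y$ satisfies $\hat c(y^\star)\le\hat c(y)+2\psi_r$ for every $y\in Y$, so it survives. Any survivor satisfies $\hat c(y)\le\hat c(y^\star)+2\psi_r$, so its gap is at most $4\psi_r=8\psi_{r+1}$. ∎

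### 7.2 Proof of Theorem 1

The time and memory bounds follow from the description of the algorithm. Indeed, $1/(\eta\theta_0^2)=O(D\lambda B^4/\psi^6)$, so $\kappa=O(\lambda)(dB/\psi)^{3/\ell}$.

Below we exclude a collection of bad events, indexed by starting times, rounds and vectors. Their total probability is at most $\mathrm{poly}(n,\ell,k,\lambda)\,e^{-\lambda}$, which is at most $\delta$ when $C_0$ is large enough. To begin, we assume that:

- every Gaussian vector drawn has squared norm at most $D$;
- no test with $s\le1/4$ fires.

The first uses $\Pr[\chi_d^2>d+2\sqrt{d\lambda}+2\lambda]\le e^{-\lambda}$ (Laurent and Massart, 2000). The second follows from (1).

Within an epoch, $w$ is fixed. Let $\epsilon=w-w^\star$ be its error. Let $A_t$ be the product of the matrices $I-\eta x_sx_s^\top$ over the epoch's queries before round $t$, with later factors on the left. Define

$$f_t=\frac{A_t\epsilon}{\max\{B,\|\epsilon\|\}}.$$

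This vector has norm at most one and undergoes the same updates as the committee members.

**Step 1: There are few epochs.** Write $c_s=\langle w^\star,x_s\rangle+\xi_s$ and $v_i=u_i-u_i'$. Summing over the epoch's queries so far,

$$v_i=\eta\sum_s\langle u'_{i,s},x_s\rangle x_s,\qquad T_i=\langle\epsilon,v_i\rangle-\sum_s\eta\langle u'_{i,s},x_s\rangle\,\xi_s .$$

Each $\xi_s$ has conditional mean zero and lies in an interval of length one. Its coefficient is predictable. By (2), the squared coefficients sum to at most $\eta D$, however many queries there are. Since $\rho^2=\eta D\lambda$, the Azuma–Hoeffding inequality lets us assume that at all times

$$|T_i-\langle\epsilon,v_i\rangle|\le\rho.\tag{3}$$

When probe $i$ ends the epoch, (3) gives $|\langle\epsilon,v_i\rangle|>2\rho$. In particular $v_i\neq0$. The update decreases $\|\epsilon\|^2$ by

$$\frac{\langle\epsilon,v_i\rangle^2-(T_i-\langle\epsilon,v_i\rangle)^2}{\|v_i\|^2}\ge\frac{3\rho^2}{4D}.$$

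Thus $\|\epsilon\|\le B$ throughout, and there are at most $1+2DB^2/\rho^2$ epochs.

**Step 2: During an epoch, $A_t\epsilon$ stays close to $\epsilon$.** Fix the start of an epoch, and consider the continuation in which line 4 of Algorithm 2 is disabled. It agrees with the real run until the epoch ends, and its matrices $A_t$ are independent of the epoch's probes.

In this continuation, given $A_t$ and $\epsilon$, the numbers $\langle\epsilon,v_i\rangle=\langle(I-A_t)^\top\epsilon,u_i\rangle$ are independent centered Gaussians. Their standard deviation is $\|(I-A_t)^\top\epsilon\|$. If this exceeds $10\rho$, then all $\lambda$ of them lie in $[-4\rho,4\rho]$ with probability at most $(0.8/\sqrt{2\pi})^\lambda\le e^{-\lambda}$.

While the real epoch continues, they all do lie in that interval, by (3). We may therefore assume $\|(I-A_t)^\top\epsilon\|\le10\rho$ in every round. Since $\|A_t\epsilon\|\le\|\epsilon\|$,

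$$\|\epsilon-A_t\epsilon\|^2\le2\langle\epsilon,\epsilon-A_t\epsilon\rangle=2\langle(I-A_t)^\top\epsilon,\epsilon\rangle\le20\rho B=\psi^2/4.\tag{4}$$

**Step 3: Each committee plays the committee game.** Consider a committee of level $j$ drawn just before round $t_0$, and condition on the history up to that point. Since $\|f_{t_0}\|\le1$, we can generate its members as

$$z_{j,i}=g_if_{t_0}+b_i,\qquad g_i\sim\mathcal N(0,1),\quad b_i\sim\mathcal N(0,I-f_{t_0}f_{t_0}^\top),$$

with all these variables independent. At any later time $t$ in the committee's life, member $i$ equals $g_if_t+b_{i,t}$, where $b_{i,t}$ results from applying the same updates to $b_i$.

Define the *window* of a test as follows. At level zero, it is the current round. At a higher level, it is the set of queried rounds since that level's accumulators were last cleared. The inputs to the test are then $\|g_i\beta+r_i\|$, where

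$$\beta=(\langle f_s,x_s\rangle)_{s\in\text{window}},\qquad r_i=(\langle b_{i,s},x_s\rangle)_{s\in\text{window}}.$$

Regard everything other than $g$ and this committee's test coins as the opponent. This includes the environment, the $b_i$, the probes, and all other committees and estimators. The variables $g$ affect the opponent only through this committee's test outcomes, so Lemma 9 applies. We may assume that, for every committee of every level $j$:

> $(\ast)$ A test with $\|\beta\|\ge200\theta_j$ fires, provided the committee's earlier fired tests have $\sum\|\beta\|^2\le(200\theta_{j+1})^2$.

**Step 4: The proviso in $(\ast)$ always holds.** We use downward induction on $j$. The windows on which a given committee fires are disjoint sets of queried rounds.

For $j=\ell-1$, inequality (2) bounds the sum of $\langle f_s,x_s\rangle^2$ over all queries in the epoch by $1/\eta=\theta_\ell^2$. So the proviso holds.

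Now let $j<\ell-1$, and consider a test of level $j$ in round $t$. If the committee has lived through no earlier query, there is nothing to prove. Otherwise, let $s<t$ be the latest such query.

Committee $j$ is redrawn exactly when the accumulators of level $j+1$ are cleared. Therefore, the test of level $j+1$ in round $s$ had a window containing all queries in the life of committee $j$ up to that time. That test did not fire, because committee $j$ survived round $s$. By induction and $(\ast)$, it had $\|\beta\|<200\theta_{j+1}$. This proves the proviso for level $j$.

**Step 5: The estimates are accurate.** If round $t$ returns a number, its level-zero test did not fire. Steps 3 and 4 give $|\langle f_t,x_t\rangle|<200\theta_0=\psi/(2B)$. Together with (4),

$$|\langle\epsilon,x_t\rangle|\le B|\langle f_t,x_t\rangle|+\|\epsilon-A_t\epsilon\|\le\psi .$$

**Step 6: There are few queries.** A test of level $j$ that fires has $s>1/4$. By Cauchy–Schwarz, its inputs satisfy $\sum_ia_i^2>k\theta_j^2/16$. Fired windows are disjoint, so (2) bounds the total of these sums over a committee's life by $kD/\eta$. Each committee therefore fires at most $F=16D/(\eta\theta_0^2)$ times.

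An epoch has one committee of level $\ell-1$. The life of each committee of level $j+1$ contains at most $1+F$ committees of level $j$. Queries are exactly the firings at level zero, so an epoch has at most $(1+F)^\ell$ of them. Multiplying by the bound in Step 1 proves the theorem. ∎

### 7.3 Proof of the Generalization and Label Complexity Bounds

**Proof of Theorems 2 and 4.** From the viewpoint of one estimator, the rest of HCAL is part of the environment. All query decisions in a round can be made before any of that round's costs are seen. So Theorem 1 holds for all $KR$ estimators simultaneously with probability at least $1-\delta$.

Call level $r$ *coarse* if $8\psi_r>\zeta$. Summing Theorem 1 over labels and coarse levels bounds their queries by $\Phi(\zeta)$.

By Lemma 10, a round without a query ends with gap at most $4\psi_R$. A round that stops with $\perp$ at level $r$ has gap at most $8\psi_r$. Thus a gap above $\zeta$ requires a coarse query. A gap in $(0,\zeta]$ requires $N_\zeta(x_t)>0$. As all gaps are at most one, Theorem 2 follows.

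Each round queries at only one level. If that level is not coarse, then $Y$ has at least two labels, all with gap at most $\zeta$. The round therefore makes at most $N_\zeta(x_t)$ queries, which proves Theorem 4. ∎

**Proof of Corollary 5.** Take $\zeta=\tau/2\ge4\psi_R$. Then $N_\zeta(x_t)=0$ for every $t$, and any label with gap at most $\zeta$ is optimal. Substitute the two values of $\ell$ into Theorems 1 and 4. ∎

**Proof of Theorem 6.** Set

$$\psi=\tau/3,\quad\lambda=\Big\lceil C_0\log\frac{ndBK}{\tau\delta}\Big\rceil,\quad\eta=\frac{\psi^2}{2\lambda},\quad\theta=\frac{\psi}{400B},\quad\kappa=\frac1{\theta\sqrt\eta},$$

and define $D$ and $k$ as before. Keep a single committee, which is never redrawn, and predictors $w_y$, initially zero.

On each example, run the level-zero test with threshold $\theta$. If it does not fire, predict $\arg\min_y\langle w_y,x\rangle$. If it fires:

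- query all costs;
- multiply the members by $I-\eta xx^\top$;
- set $w_y\gets w_y-\eta(\langle w_y,x\rangle-c(y))x$ for each $y$;
- predict by a fixed reference rule that ignores the observed costs.

Consider the idealized run in which each unqueried round predicts the optimal label. There, the examples and query decisions do not depend on the realized costs. Let $A_t$ be the product of all updates before round $t$, and $A_{t,s}$ the product of those strictly between rounds $s$ and $t$. With $\xi_s(y)=c_s(y)-\langle w_y^\star,x_s\rangle$,

$$\langle w_y-w_y^\star,x_t\rangle=-\langle A_tw_y^\star,x_t\rangle+\sum_{\text{queried }s<t}\eta\langle A_{t,s}^\top x_t,x_s\rangle\,\xi_s(y).$$

Apply (2) backwards in time, starting from $x_t$. It shows that the squared coefficients in the sum total at most $\eta$. Conditionally on all examples and queries, the $\xi_s(y)$ are independent across $s$ and centered. By Hoeffding's inequality, the sum has magnitude at most $\psi/2$ except with probability $2e^{-\lambda}$.

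For the first term, apply Step 3 with $f_t=A_tw_y^\star/B$. The proviso holds by (2), because $1/\eta=(\kappa\theta)^2$. So this term has magnitude at most $200\theta B=\psi/2$ in every unqueried round.

After a union bound over $t$ and $y$, all estimates in unqueried rounds are within $\tau/3$, and their minimizer is the optimal label. By induction on $t$, the real run then coincides with the idealized one. Finally, Step 6 gives $L_1\le16D/(\eta\theta^2)=\tilde O(B^2d/\tau^4)$. ∎

## 8 Discussion

Exponential label savings do not require a covariance matrix or a stored version space, even when the data react to the learner. A small collection of hidden random vectors can certify the learner's predictions.

Several questions remain. In the fully adaptive model, the degree of our polynomial query bound grows as $1/\varepsilon$. We do not know whether $\tilde O(Kd)$ memory and a polynomial query bound can be achieved together. Our constants are large, and we make no empirical claims. Finally, the analysis uses the linearity of the updates to decompose a committee along the unknown error. Finding a substitute for nonlinear models would bring these guarantees to a much wider range of online learners.

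## Appendix A: Proofs of Theorems 3 and 7

**The estimators.** The parameters in this appendix are separate from those of Section 4.1. Set

$$R=\lceil\tfrac12\log_2n\rceil,\quad J=\lceil\log_2n\rceil+1,\quad\lambda=\Big\lceil2\log\frac{8KRJn}{\delta}\Big\rceil,\quad k=128\lambda,\quad m=\Big\lfloor\frac n{RJk}\Big\rfloor,$$

$$H_r=2048d/\psi_r^2,\qquad p_{r,j}=\min\{B^{-2},2^jH_r/m\}.$$

If $m=0$, both theorems hold for any classifier chosen without queries. So assume $m\ge1$.

Estimator $(y,r)$ is a list of stages $j=0,\dots,J-1$, each holding $k$ pairs $(\bar w_i,\bar z_i)$. A stage returns the median of the $\langle\bar w_i,x\rangle$ if at most $k/8$ indices have $|\langle\bar z_i,x\rangle|>\psi_r/8$. Otherwise it passes $x$ to the next stage. If every stage passes, the estimator returns $\perp$.

Train the stages in lexicographic order of $(r,j)$, all labels together, giving each index $i$ a fresh block of $m$ examples. For an example $x$, put $\tilde x=x$ if Algorithm 1, using the stages already trained, sends $(x,y)$ to this stage. Otherwise put $\tilde x=0$. Draw $Q\sim\mathrm{Bernoulli}(p)$, where $p=p_{r,j}$, shared by all labels. Query $c(y)$ if $Q=1$ and $\tilde x\ne0$.

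Both $\bar w_i$ and $\bar z_i$ are averages of the iterates $z_0,\dots,z_{m-1}$ of a recursion

$$z_t=(I-\tilde x_t\tilde x_t^\top)z_{t-1}+b_t\tilde x_t.\tag{5}$$

- For $\bar w_i$, start at zero and use $b_t=Q_tc_t(y)/p$.
- For $\bar z_i$, start from $\mathcal N(0,B^2I)$ and use independent $b_t\sim\mathcal N(0,1/p)$.

Each average equals $z_0+\sum_t(1-t/m)(z_t-z_{t-1})$, so it can be maintained by sparse updates. This proves the resource bounds.

**One stage.** Condition on the earlier stages, and write $\psi=\psi_r$. For a fixed test point $x$, let $\pi(x)=\Pr[|\langle\bar z,x\rangle|>\psi/8]$, where the probability is over one training block.

Given the inputs of the block, (5) is linear. Hence $\langle\bar z,x\rangle=\langle h,z_0\rangle+\sum_t\alpha_tb_t$ for some vector $h$ and scalars $\alpha_t$. This is a centered Gaussian with variance

$$V=B^2\|h\|^2+\sum_t\alpha_t^2/p .$$

The error of $\bar w$ obeys the same recursion. It starts at $-w_y^\star$ and has independent centered noise of variance at most $1/p$. So $\langle\bar w-w_y^\star,x\rangle$ has conditional second moment at most $V$.

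A standard Gaussian exceeds $1/2$ in magnitude with probability above $0.6$, so $\Pr[V>\psi^2/16]\le\pi(x)/0.6$. Markov's inequality then gives

$$\Pr\big[|\langle\bar w-w^\star_y,x\rangle|>\psi\big]\le\frac{\pi(x)}{0.6}+\frac1{16}.$$

The $k$ blocks are independent, so Hoeffding's inequality yields three statements, each with failure probability at most $e^{-\lambda}$.

- If $\pi(x)\le1/16$, the stage answers.
- If $\pi(x)>3/16$, the stage passes.
- If $\pi(x)\le3/16$, each estimate errs with probability at most $3/8$, and the median is within $\psi$.

Call $x$ *exceptional* if some stage answers it inaccurately, or passes it although $\pi(x)\le1/16$. The expected mass of exceptional points is at most $2KRJe^{-\lambda}$. By Markov's inequality, their mass is at most $1/n$ with probability at least $1-\delta/3$. Assume this event.

**The mass passed on.** Let $\Sigma=\mathbb E\,\tilde x\tilde x^\top$, and consider the recursion defining $\bar z$. We have $B^2\le1/p$ and $(I-\tilde x\tilde x^\top)^2\preceq I-\tilde x\tilde x^\top$. Induction therefore gives $\mathbb E\,z_tz_t^\top\preceq I/p$. Also, $\mathbb E[z_t\mid z_s]=(I-\Sigma)^{t-s}z_s$ for $t\ge s$. It follows that

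$$\mathbb E\,\bar z^\top\Sigma\bar z\le\frac2{m^2}\sum_{s<m}\mathbb E\Big[z_s^\top\Sigma\sum_{l<m-s}(I-\Sigma)^lz_s\Big]\le\frac2{m^2}\sum_{s<m}\mathbb E\|z_s\|^2\le\frac{2d}{pm}.$$

By two applications of Markov's inequality, the points that reach the stage and have $\pi(x)>1/16$ have mass at most $H_r/(pm)$. If $\mu_j$ is the mass reaching stage $j$ of estimator $(y,r)$, then

$$\mu_{j+1}\le\frac{H_r}{p_{r,j}m}+\frac1n.\tag{6}$$

In particular, the estimator returns $\perp$ on mass at most $B^2H_r/m+2/n$.

**Proof of Theorem 3.** Exceptional points contribute at most $1/n$ to the expected gap. Predictions with gap at most $\zeta$ contribute at most $\zeta P_\zeta$. By Lemma 10, two cases remain.

In the first, the example stops with $\perp$ at a level with $8\psi_r>\zeta$. These examples contribute at most

$$\sum_{r:\,8\psi_r>\zeta}8\psi_rK\Big(\frac{B^2H_r}m+\frac2n\Big)=\tilde O\Big(\frac{KB^2d}{\zeta n}\Big).$$

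In the second, the example completes all levels and has gap in $(\zeta,4/\sqrt n]$. Its gap is then at most $16/(\zeta n)$. ∎

**Proof of Theorem 7.** The conditional expected number of queries made to train stage $j$ of estimator $(y,r)$ is at most $km\mu_jp_{r,j}$. For $j=0$, this is at most $kH_r$. For $j\ge1$, it is at most $3kH_r$, by (6) and $p_{r,j}\le2p_{r,j-1}$. The levels with $8\psi_r>\zeta$ therefore contribute $\tilde O(Kd/\zeta^2)$ in total.

At the other levels, Lemma 10 shows that a non-exceptional example has at most $N_\zeta(x)$ labels eligible for a query. Its shared coin comes up one with probability at most $B^{-2}$. These levels contribute at most $(n\,\mathbb EN_\zeta+K)/B^2$ to the conditional expectations for $L_2$, and at most $(nP_\zeta+1)/B^2$ to those for $L_1$.

Finally, for adapted variables $X_t\in[0,K]$, we have $\mathbb E_{t-1}e^{X_t/K}\le e^{2\mathbb E_{t-1}X_t/K}$. Hence, with probability at least $1-\delta/3$,

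$$\sum_tX_t\le2\sum_t\mathbb E_{t-1}X_t+K\log(3/\delta).$$

Apply this once to each query count. Neither application depends on $\zeta$, so the bounds hold for all $\zeta$ simultaneously. ∎
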